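\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Cov}{Cov}

\title{On the survival of negative neurons in wide two-layer ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the target function is a positive combination of ReLUs, what does training do with the neurons that start with a negative output weight? We study this question for gradient flow on infinitely wide two-layer networks in high dimension. The target is the norm of the projection onto a sub-space $H$, or a sum of such norms. For the former, Hajjar and Chizat predicted that the negative neurons vanish and that all the others align with $H$. We derive the large-dimension limit of their reduced dynamics and prove that it behaves differently. The negative neurons keep a positive mass, and an equal mass of positive neurons stays orthogonal to $H$ and cancels them. In large finite dimension $d$, learning takes place at an explicit time of order $\log d$, in suitable units. The loss then decays as $O(t^{-2})$, and the cancelling pair persists at least up to a time polynomial in $d$.
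\end{abstract}

\section{Introduction}

Many of the targets used to study feature learning are positive combinations of neurons lying in a low-dimensional sub-space $H$. A standard initialization nevertheless gives a negative output weight to half of the neurons, and gradient flow (GF) on a balanced ReLU network never changes these signs. To fit the target, training must either \emph{prune} the negative neurons, by shrinking them to zero, or \emph{cancel} them with positive ones. The two outcomes have the same loss but very different weights.

Hajjar and Chizat~\cite{HC} showed that for the target $\|x^H\|$ the infinite-width dynamics reduce to a PDE on the angle between a neuron and $H$. From simulations of this PDE they conjectured pruning, together with the alignment of the positive neurons with $H$. Their PDE still contains the ambient dimension $d$ as a parameter. We ask what it becomes when there are many irrelevant directions, and which outcome it then selects. The answer is cancellation.

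\subsection{Problem setting}

\paragraph{Network, target and initialization.}
Fix integers $r,k\geq1$ and let $d\geq rk+2$. Let $H=H_1\oplus\dots\oplus H_r\subset\mathbb{R}^d$ be an orthogonal sum of sub-spaces of dimension $k$, and
\[
f^*(x)=\|x^{H_1}\|+\dots+\|x^{H_r}\|,
\]
where superscripts denote orthogonal projections. The target of~\cite[Section 4.2]{HC} is the case $r=1$. The case $k=1$ is the orthogonal teacher $|x_1|+\dots+|x_r|$.

The rest of the setting is that of~\cite{HC}. The predictor is $f(\mu;x)=\int a\,\sigma(b^\top x)\,\dd\mu(a,b)$ with $\sigma=\mathrm{ReLU}$, and $x$ is uniform on $\Sph^{d-1}$. The path $(\mu_t)$ is the Wasserstein GF of $\frac12\E(f^*-f(\mu;\cdot))^2$. Initially $a$ and $b$ are independent and uniform on $\{-1,1\}$ and $\Sph^{d-1}$. The relation $|a|=\|b\|$ then holds at all times.

\paragraph{Dynamics on the sphere and unit of time.}
Let $\nu_t^\pm$ be the distribution of $b/\|b\|$ over the neurons with $\pm a>0$, weighted by $\|b\|^2$. Each has initial mass $1/2$. The target is $\int\sigma(u^\top x)\,\dd\nu^*(u)$, where $\nu^*$ is uniform with mass
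\[
\alpha=2\sqrt\pi\,\Gamma(\tfrac{k+1}2)/\Gamma(\tfrac k2)
\]
on the unit sphere of each $H_i$. For unit vectors $u,u'$ with $s=u^\top u'$, one has~\cite{CS}
\[
2\pi d\;\E[\sigma(u^\top x)\sigma(u'^\top x)]=\kappa(s)+\tfrac\pi2s,\qquad \kappa(s):=\sqrt{1-s^2}+s\arcsin s .
\]
By~\cite[Proposition 2.1]{HC}, the measures $\nu_t^\pm$ are invariant under every orthogonal map preserving $f^*$. This includes $-\mathrm{id}$, so the linear term plays no role. \textbf{We measure time in units of $2\pi d$.} Equation (4.2) of~\cite{HC} then reads
\begin{equation}\label{eq:sphere}
\partial_t\nu_t^\pm=\mp\operatorname{div}(\nu_t^\pm\nabla_{\Sph}g_t)\pm2g_t\nu_t^\pm,\qquad
g_t(u)=\int\kappa(u^\top u')\,\dd(\nu^*-\nu_t^++\nu_t^-)(u').
\end{equation}
The normalized loss $L_d=2\pi d\,\E(f^*-f(\mu_t;\cdot))^2$ starts from a value bounded uniformly in $d$. It satisfies
\begin{equation}\label{eq:energy}
\dot L_d=-2D_d,\qquad D_d:=\int(2g_t^2+\|\nabla_{\Sph}g_t\|^2)\,\dd(\nu_t^++\nu_t^-),\qquad |g_t|+\|\nabla_{\Sph}g_t\|\leq C\sqrt{L_d}.
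\end{equation}
The last bound is Cauchy--Schwarz applied to $g_t(u)=2\pi d\,\E[(f^*-f)\sigma(u^\top x)]$.

\subsection{Summary of contributions}

\begin{itemize}
\item In Section~\ref{sec:limit}, we identify the limit of the reduced dynamics as $d\to\infty$. In this limit the negative neurons form a single atom orthogonal to $H$.
\item In Section~\ref{sec:survival}, we determine the long-time behaviour of the limit (Theorem~\ref{th:limit}). The loss tends to zero, and the neurons all align with $H$ \emph{if and only if} there is no negative neuron at the start.
\item In Section~\ref{sec:finite}, we return to the flow~\eqref{eq:sphere} with $d$ large (Theorem~\ref{th:finite}). Learning occurs at time $\frac{k}{2\alpha}\log d+O(1)$. Up to a time $d^\gamma$, by which the loss is polynomially small in $d$, a constant fraction of the squared norm of the weights stays in $H^\perp$.
\end{itemize}
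The convergence conjectured in~\cite{HC} therefore fails in the high-dimensional limit, and it does not occur on the time scale of learning when $d$ is large. We do not determine the limit $t\to\infty$ at fixed $d$.

\subsection{Related work}

\paragraph{Infinite-width dynamics.}
The global convergence theorems of~\cite{CB,Woj,PPP} assume some form of convergence of the flow, and they do not say which minimizer is reached. Chizat et al.~\cite{CCCF} obtain local polynomial rates when the measure representing the target has a density. Letting $d\to\infty$ in a symmetry-reduced equation goes back to Mei et al.~\cite{MMN} and is central in Abbe et al.~\cite{ABM}. The logarithmic escape time is the usual one for targets of information exponent two~\cite{BGJ}.

\paragraph{Alignment with the teacher.}
The closest analyses of over-parameterized training avoid cancellation in one of two ways. Some allow only positive output weights: Li et al.~\cite{LMZ} for the orthogonal teacher with truncated gradients, Zhou et al.~\cite{ZGJ} near the optimum, Xu and Du~\cite{XD} for one teacher neuron, and Mahankali et al.~\cite{MHDGM} for a quartic activation. Others penalize the weights~\cite{Chi,MH,ZG}. We have both signs, no penalty, and an initialization of order one. The descent direction behind our rate, which contracts the neurons near the teacher and shrinks the others, is adapted from~\cite{ZGJ}.

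\paragraph{Cancelling neurons.}
It is noted in~\cite{HC} that minimizers may contain cancelling mass. Tsikouras et al.~\cite{TP} describe such exact fits at finite width and study their dependence on the initialization. In diagonal linear networks, the product of the positive and negative weights of a feature is conserved, which rules out pruning~\cite{Wood}. ReLU neurons of opposite signs move apart, so that argument is not available. Our main step shows that the flow traps some positive neurons next to the negative ones, where an approximate version of this law holds for all time.

\subsection{Notations}
We write $|\tau|$ for the mass of a non-negative measure. For a signed measure, $\|\xi\|_{\mathrm{BL}}$ is the supremum of $\int\varphi\,\dd\xi$ over $1$-Lipschitz functions bounded by $1$. The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, never depend on $d$, on time or on the particle considered. They may depend on $r$, $k$ and on quantities fixed earlier in an argument.

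\section{The reduced dynamics in high dimension}\label{sec:limit}

\paragraph{Closed dynamics on a simplex.}
To $u\in\Sph^{d-1}$ we associate $y=(\|u^{H_i}\|^2)_{1\leq i\leq r}$. This is a point of the simplex $\Delta=\{y\geq0:\ |y|\leq1\}$, where $|y|=\sum_iy_i$. We put $y_0=1-|y|$. The vertex $e_i$ represents the neurons lying in $H_i$, and the vertex $0$ those orthogonal to $H$. We write $\delta_\perp$ for the Dirac mass at $0$. When $r=1$, $y=\cos^2\theta$ for the angle $\theta$ of~\cite{HC}.

Let $\tau_t^\pm$ and $\tau^*=\alpha\sum_i\delta_{e_i}$ be the images of $\nu_t^\pm$ and $\nu^*$ on $\Delta$. By invariance, $g_t$ is the function $\int K_d(\cdot,y')\,\dd(\tau^*-\tau_t^++\tau_t^-)(y')$ of $y$, where
\[
K_d(y,y')=\E\,\kappa\Big(\sum_{i=1}^r\sqrt{y_iy_i'}\,\zeta_i+\sqrt{y_0y_0'}\,\zeta_0\Big).
\]
Here $\zeta_1,\dots,\zeta_r$ and $\zeta_0$ are the first coordinates of independent uniform points of $\Sph^{k-1}$ and $\Sph^{d-rk-1}$. In the variable $y$, spherical gradients and their inner products become
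\[
V[\varphi]_i=4y_i(\partial_i\varphi-y\cdot\nabla\varphi),\qquad B(\varphi,\psi)=V[\varphi]\cdot\nabla\psi .
\]
Put $z(y)=\sum_{i=1}^ry_i(1-y_i)$, which is comparable to the distance from $y$ to the set of vertices. The form $B$ is symmetric and positive semi-definite, and $B(\varphi,\varphi)\leq4z\|\nabla\varphi\|^2$. The measures $\tau_t^\pm$ are carried by particles whose positions and weights solve
\begin{equation}\label{eq:particles}
\dot y=\pm V[g_t](y),\qquad \dot w=\pm2g_t(y)\,w .
\end{equation}

\paragraph{The limiting model.}
As $d\to\infty$, $\zeta_0$ tends to $0$. We call $K$ the kernel obtained for $\zeta_0=0$. We will see in Section~\ref{sec:finite} that the negative particles stay close to the vertex $0$. This suggests the following model.

\begin{definition}[Limiting model]
A \emph{state} is a pair $(\tau,m)$, where $m\geq0$ and $\tau$ is a finite non-negative measure on $\Delta$, invariant under permutations of $y_1,\dots,y_r$. With $\xi=\tau^*-\tau+m\delta_\perp$, its potential, loss and dissipation are
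\[
G=\int K(\cdot,y')\,\dd\xi(y'),\qquad L=\int G\,\dd\xi,\qquad D=\int\big(2G^2+B(G,G)\big)\,\dd\tau+2mG(0)^2 .
\]
A \emph{solution} is a weakly continuous path of states $(\tau_t,m_t)_{t\geq0}$ such that $\dot m_t=-2G_t(0)m_t$, and the particles of $\tau_t$ obey $\dot y=V[G_t](y)$ and $\dot w=2G_t(y)w$. Along a solution, $\dot L=-2D$.
\end{definition}

\paragraph{Expression in terms of moments.}
Since $\kappa''(s)=(1-s^2)^{-1/2}$, we have $\kappa(s)=1+\sum_{j\geq1}\kappa_js^{2j}$ with $\kappa_1=\frac12$ and $0<\kappa_j\asymp j^{-5/2}$. Hence
\[
K(y,y')=1+\sum_{i=1}^rh(y_iy_i')+P(y,y'),\qquad h(x)=\sum_{j\geq1}c_jx^j,\qquad c_j=\kappa_j\E\zeta_1^{2j}\asymp j^{-2-k/2}.
\]
In particular $c_1=\frac1{2k}$ and $h\in\mathcal C^1([0,1])$. The term $P$ is a power series in the $y_iy_i'$ with non-negative coefficients, in which each monomial involves at least two indices. It is zero if $r=1$.

For a state, define
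\[
M_j=\int y_1^j\,\dd\tau,\qquad \beta=\alpha-M_1,\qquad q_j=M_1-M_j,\qquad Z=q_2=\frac1r\int z\,\dd\tau .
\]
The sequence $(q_j)$ is non-decreasing and concave, with $q_1=0$. Expanding the kernel gives
\begin{align}
G(y)&=G(0)+\beta\sum_ih(y_i)+U(y),\qquad U(y):=\sum_{i,j}c_jq_jy_i^j-\int P(y,y')\,\dd\tau(y'),\label{eq:G}\\
G(0)&=r\alpha-|\tau|+m,\label{eq:G0}\\
\Theta&:=G(e_1)-G(0)=\sum_jc_j(\alpha-M_j)\geq h(1)\beta+c_2Z,\label{eq:gap}\\
L&=G(0)^2+r\sum_jc_j(\alpha-M_j)^2+\iint P\,\dd\tau\,\dd\tau.\label{eq:L}
\end{align}
The following estimates are proved in Appendix~\ref{app:kernel}.

\begin{lemma}[Basic estimates]\label{th:basic}
\begin{enumerate}
\item[(i)] For every state and $|y|\leq\frac12$, $|U(y)|\leq CZ|y|^2$ and $\|\nabla U(y)\|\leq CZ|y|$.
\item[(ii)] For every state, $\sup|G|+|\beta|+Z+\|\tau-\tau^*-m\delta_\perp\|_{\mathrm{BL}}\leq C\sqrt L$.
\item[(iii)] For every state, $\|G-G(0)-\alpha\sum_ih(y_i)\|_{\mathcal C^1(\Delta)}\leq CM_1$. For each $A$, the potentials of the states with $L\leq A$ form a relatively compact subset of $\mathcal C^1(\Delta)$.
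\item[(iv)] For the flow in dimension $d$, put $m_t=|\tau_t^-|$, $Y_t=\int|y|\,\dd\tau_t^-$ and $\eta_t=d^{-1/2}+Y_t$. If $|\tau_t^+|+m_t\leq A$, then the quantities $G,L,D$ of the state $(\tau_t^+,m_t)$ satisfy
\[
\|g_t-G\|_{\mathcal C^1(\Delta)}+|L_d-L|+|D_d-D|\leq C_A\,\eta_t .
\]
\end{enumerate}
\end{lemma}

\section{Negative neurons are cancelled, not pruned}\label{sec:survival}

\begin{theorem}[Long-time behaviour of the limiting model]\label{th:limit}
Let $(\tau_t,m_t)$ be a solution such that the support of $\tau_0$ contains the vertices of $\Delta$. Then $L(t)\to0$, the mass $m_t$ has a finite limit $m_\infty$, and
\[
\tau_t\to\tau^*+m_\infty\delta_\perp\quad\text{weakly}.
\]
Moreover, $m_\infty>0$ if and only if $m_0>0$. In that case $L(t)=O(t^{-2})$.
\end{theorem}

The proof rests on three propositions. The first is proved in Appendix~\ref{app:convergence}. Its idea is that if the loss stalled, a fixed neighbourhood of $e_1$ would retain its particles and their weights would grow exponentially.

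\begin{proposition}[Global convergence]\label{th:convergence}
Under the assumption of Theorem~\ref{th:limit}, $L(t)\to0$.
\end{proposition}

The second is the heart of the matter. A positive particle placed exactly at $0$ would keep the product $wm$ constant. We show that a whole neighbourhood of $0$ behaves almost in this way.

\begin{proposition}[No pruning]\label{th:nopruning}
Under the assumption of Theorem~\ref{th:limit}, if $m_0>0$ then $m_t$ does not tend to $0$.
\end{proposition}

\begin{proof}
Suppose that $m_t\to0$. Then $m_t$ is positive and bounded, and $|\tau_t|$ is bounded by~\eqref{eq:G0}. By Proposition~\ref{th:convergence} and Lemma~\ref{th:basic}(ii)--(iii), $M_1\to\alpha$ and $G_t\to0$ in $\mathcal C^1(\Delta)$.

\emph{First step: a one-sided bound on $\int\beta$.}
Both $y_1|G(y)-G(e_1)|$ and $|B(G,y_1)|$ are at most $Cz(y)\sup\|\nabla G\|$. As $t\to\infty$ we thus have
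\[
\dot M_1=\int\big(2y_1G+B(G,y_1)\big)\,\dd\tau=2M_1G(e_1)+o(1)Z .
\]
By~\eqref{eq:gap}, there is $t_1$ such that for $t\geq t_1$,
\[
\frac{\dd}{\dd t}\log(M_1m)=2\Theta+o(1)Z\geq2h(1)\beta+c_2Z .
\]
Put $S(t)=\int_{t_1}^tZ$ and $\Phi(t)=4c_1\int_{t_1}^t\beta$. Since $M_1m$ is bounded above, integration gives
\begin{equation}\label{eq:clock}
e^{\Phi(t)}\leq Ce^{-cS(t)},\qquad t\geq t_1 .
\end{equation}

\emph{Second step: trapping.}
By~\eqref{eq:G} and Lemma~\ref{th:basic}(i), a particle near $0$ obeys $\dot y=\beta X(y)+O(Z|y|^2)$. Here $X=V[\sum_ih(y_i)]=4c_1y+O(|y|^2)$ is a fixed analytic vector field. By Poincar\'e's theorem~\cite[Chapter 5]{Arn}, an analytic vector field which vanishes at $0$, and whose linear part is a non-zero multiple of the identity, is analytically conjugate to that linear part near $0$. So there is a local chart $v=y+O(|y|^2)$ in which
\[
\dot v=4c_1\beta v+O(Z\|v\|^2).
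\]
While the particle is in the chart, $n=\|v\|e^{-\Phi}$ satisfies $\dot n\leq CZe^{\Phi}n^2\leq C\dot Se^{-cS}n^2$, by~\eqref{eq:clock}. The integral of $\dot Se^{-cS}$ is at most $1/c$. Hence $n(t)\leq2n(t_1)$ if $n(t_1)$ is small enough. There is therefore a neighbourhood $\mathcal O$ of $0$ such that the particles lying in $\mathcal O$ at time $t_1$ never leave the chart, and satisfy
\[
\|v(t)\|\leq C\|v(t_1)\|e^{-cS(t)},\qquad \int_{t_1}^\infty Z\|v\|^2\,\dd t\leq C .
\]

\emph{Third step: the approximate conservation law.}
Near $0$ there is an analytic function $\psi$ with $X\cdot\nabla\psi=\sum_ih(y_i)$. To obtain it, expand the right-hand side in $v$ and divide its part of degree $j\geq1$ by $4c_1j$. For the trapped particles,
\[
\frac{\dd}{\dd t}\log(wm)=2\big(G(y)-G(0)\big)=2\beta X\cdot\nabla\psi+2U=2\frac{\dd}{\dd t}\psi(y)+O(Z\|v\|^2).
\]
Thus $w(t)m_t\geq c\,w(t_1)m_{t_1}$. Summing over these particles gives $|\tau_t|\,m_t\geq c\,\tau_{t_1}(\mathcal O)\,m_{t_1}$. The right-hand side is positive, because the flow is continuous and fixes $0$, which lies in the support of $\tau_0$. Since $|\tau_t|$ is bounded, this contradicts $m_t\to0$.
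\end{proof}

The third proposition is proved in Appendix~\ref{app:loja}.

\begin{proposition}[{\L}ojasiewicz inequality]\label{th:loja}
For every $m_*>0$ there are $\varepsilon,C_0>0$ such that every state with $m\geq m_*$ and $L\leq\varepsilon$ satisfies $L^{3/2}\leq C_0D$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:limit}]
If $m_0=0$ then $m_t=0$ for all $t$, and the claim follows from Proposition~\ref{th:convergence} and Lemma~\ref{th:basic}(ii). Otherwise, Proposition~\ref{th:nopruning} gives $m_*>0$ such that $m_{t_1}\geq4m_*$ for arbitrarily large $t_1$. Given $R\geq1$, choose such a $t_1$ with $L(t_1)\leq\min(\varepsilon,C_0^2R^{-2})$. As long as $m_t\geq m_*$ we have $\frac{\dd}{\dd t}L^{-1/2}\geq1/C_0$, so $L(t)\leq C_0^2(R+t-t_1)^{-2}$.

Now $|\frac{\dd}{\dd t}\sqrt m|\leq\sqrt D$ and $\dot L=-2D$. Apply Cauchy--Schwarz on the successive intervals over which $R+t-t_1$ doubles, and sum. This gives
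\begin{equation}\label{eq:length}
|\sqrt{m_{t'}}-\sqrt{m_t}|\leq CC_0(R+t-t_1)^{-1/2},\qquad t_1\leq t\leq t'.
\end{equation}
For $R$ large, $m_t$ therefore never reaches $m_*$, and it converges to a finite positive limit. Lemma~\ref{th:basic}(ii) gives the limit of $\tau_t$.
\end{proof}

\begin{remark}
The exponent $2$ cannot be improved if $\tau_0$ charges every punctured neighbourhood of $0$. Indeed, $|G|+\|\nabla G\|\leq C\sqrt L$ on $\{|y|\leq\frac12\}$. If $\sqrt L$ were integrable, the particles close to $0$ would keep their weight and their distance to $0$ up to constant factors. Then $Z$ could not tend to $0$.
\end{remark}

\section{Large but finite dimension}\label{sec:finite}

We now return to the flow~\eqref{eq:sphere} with the initialization of~\cite{HC}. Let
\[
\lambda=4\alpha c_1=\frac{2\alpha}k,\qquad T_d=\frac{\log d}\lambda .
\]
In the original unit of time, $T_d$ corresponds to $\frac{\pi k}\alpha\,d\log d$.

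\begin{theorem}[Survival of the negative mass]\label{th:finite}
There are $c,C,\gamma>0$, depending only on $r$ and $k$, such that the following holds for all large $d$.
\begin{enumerate}
\item[(i)] \emph{(Plateau.)} For $0\leq t\leq T_d$, one has $\int|y|\,\dd(\tau_t^++\tau_t^-)\leq Ce^{-\lambda(T_d-t)}$ and
\[
\Big|\,|\tau_t^\pm|-\tfrac12\big(\sqrt{r^2\alpha^2+1}\pm r\alpha\big)\Big|\leq C\big(e^{-ct}+e^{-\lambda(T_d-t)}+d^{-1/2}\big).
\]
\item[(ii)] \emph{(No pruning.)} For $0\leq t\leq d^\gamma$, one has $|\tau_t^-|\geq c$.
\item[(iii)] \emph{(Cancellation.)} There is $\bar m_d\in[c,C]$ such that for $T_d\leq t\leq d^\gamma$,
\begin{gather*}
L_d(t)\leq C(1+t-T_d)^{-2},\\
\|\tau_t^+-\tau^*-\bar m_d\delta_\perp\|_{\mathrm{BL}}+\|\tau_t^--\bar m_d\delta_\perp\|_{\mathrm{BL}}\leq C(1+t-T_d)^{-1/2}.
\end{gather*}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:finite}. It follows the particles along the plateau and applies Theorem~\ref{th:limit} on a bounded window around $T_d$. It then uses Proposition~\ref{th:loja} for as long as the negative particles remain close to $H^\perp$.

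\paragraph{Consequence for the weights.}
In terms of the original parameters, (iii) gives
\[
\int\|b^H\|^2\,\dd\mu_t\approx r\alpha,\qquad \int\|b^{H^\perp}\|^2\,\dd\mu_t\approx2\bar m_d,
\]
up to errors $O((1+t-T_d)^{-1/2})$. The predictor is then close to a function of $x^H$, while a constant share of the first layer is orthogonal to $H$.

\paragraph{The critical time of~\cite{HC}.}
In the simulations of~\cite[Section 4.2]{HC}, the positive mass crosses its expected limit $\alpha$, and the angles move appreciably only afterwards. The authors left open whether this is caused by discretization. For large $d$ it is a property of the exact flow. By (i) with $r=1$, the positive mass exceeds $\alpha$ after a bounded time and approaches $\frac12(\alpha+\sqrt{\alpha^2+1})$, whereas the angles move only around $T_d$. By (iii), an excess is still present after learning.

\section{Conclusion}

For sums of norms of projections in high dimension, GF fits the target without removing the neurons of the wrong sign. It retains an equal mass of positive neurons next to them, orthogonal to the relevant sub-space. In the limiting model this happens for any non-zero initial negative mass, however small. Our lower bound on the surviving mass is not explicit. It remains open whether, at fixed $d$, this mass also survives beyond polynomial times.

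\begin{thebibliography}{99}\small
\bibitem{ABM} E. Abbe, E. Boix-Adser\`a, T. Misiakiewicz. The merged-staircase property. COLT, 2022.
\bibitem{Arn} V. I. Arnold. \emph{Geometrical Methods in the Theory of Ordinary Differential Equations}. Springer, 1988.
\bibitem{BGJ} G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.
\bibitem{Chi} L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. Math. Programming, 2022.
\bibitem{CB} L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
\bibitem{CCCF} L. Chizat, M. Colombo, R. Colombo, X. Fern\'andez-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.
\bibitem{CS} Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.
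\bibitem{HC} K. Hajjar, L. Chizat. On the symmetries in the dynamics of wide two-layer neural networks. arXiv:2211.08771.
\bibitem{LMZ} Y. Li, T. Ma, H. R. Zhang. Learning over-parametrized two-layer ReLU neural networks beyond NTK. COLT, 2020.
\bibitem{MHDGM} A. Mahankali, J. Z. HaoChen, K. Dong, M. Glasgow, T. Ma. Beyond NTK with vanilla gradient descent. NeurIPS, 2023.
\bibitem{MMN} S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS, 2018.
\bibitem{MH} A. Mousavi-Hosseini, S. Park, M. Girotti, I. Mitliagkas, M. A. Erdogdu. Neural networks efficiently learn low-dimensional representations with SGD. ICLR, 2023.
\bibitem{PPP} R. Petit, C. Poon, G. Peyr\'e. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.
\bibitem{TP} N. Tsikouras, Y. Pantis, A. M. Inane, M. Hamidi, I. Mitliagkas. SGD selects initialization-dependent representation in overparameterized ReLU networks. arXiv:2611.30467.
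\bibitem{Woj} S. Wojtowytsch. On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. Preprint, 2020.
\bibitem{Wood} B. Woodworth et al. Kernel and rich regimes in overparametrized models. COLT, 2020.
\bibitem{XD} W. Xu, S. S. Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. COLT, 2023.
\bibitem{ZG} M. Zhou, R. Ge. How does gradient descent learn features: a local analysis for regularized two-layer neural networks. NeurIPS, 2024.
\bibitem{ZGJ} M. Zhou, R. Ge, C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. COLT, 2021.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Regularity of the kernels and proof of Lemma~\ref{th:basic}}\label{app:kernel}

\paragraph{Regularity in the amplitudes.}
Near $s=1$, $\kappa(s)-\frac\pi2s$ is $(1-s)^{3/2}$ times an analytic function. Since $\kappa$ is even and $1-u^\top u'=\frac12\|u-u'\|^2$, the function $\kappa(u^\top u')$ is of class $\mathcal C^{2,1}$ on $\Sph^{2r+1}\times\Sph^{2r+1}$.

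View $K_d$ and $K$ as functions of $x,x'\in\Sph^r$ through $y_i=x_i^2$, $0\leq i\leq r$, and write $\zeta_i=\sin\phi_i$ with $|\phi_i|\leq\pi/2$. Then $\sum_{i=0}^rx_ix_i'\zeta_i$ is the inner product of the unit vectors $(x_i,0)_i$ and $(x_i'\sin\phi_i,x_i'\cos\phi_i)_i$. Hence $K_d$ and $K$ are bounded in $\mathcal C^{2,1}(\Sph^r\times\Sph^r)$, and
\[
\|K_d(\cdot,x')-K(\cdot,x')\|_{\mathcal C^2(\Sph^r)}\leq C\,\E|\phi_0|\leq Cd^{-1/2}.
\]
In particular the velocity fields are Lipschitz on $\Sph^r$. The particle equations are understood in these variables, where they have unique solutions depending continuously on the data.

\paragraph{Regularity on the simplex.}
A $\mathcal C^2$ function on $\Sph^r$ which is even in each coordinate is a $\mathcal C^1$ function of $y$, with a corresponding bound on the norms. To see this, use as local coordinates all the $x_i$ but the largest in absolute value. Then $\partial_{y_i}=(2x_i)^{-1}\partial_{x_i}$, and the derivative in $x_i$ vanishes at $x_i=0$. So $y'\mapsto K(\cdot,y')$ is continuous with values in $\mathcal C^1(\Delta)$, and
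\begin{equation}\label{eq:KdK}
\|K_d(\cdot,y')-K(\cdot,y')\|_{\mathcal C^1(\Delta)}\leq Cd^{-1/2}.
\end{equation}
If $|y|\leq\frac12$ or $|y'|\leq\frac12$, then $\sum_{i\geq1}\sqrt{y_iy_i'}\leq2^{-1/2}$, so the power series defining $K$ is smooth there in $(y,y')$. As $K(\cdot,0)=1$, it follows that
\begin{equation}\label{eq:compact}
\big\{(K(\cdot,y')-1)/|y'|:\ y'\neq0\big\}\ \text{is relatively compact in }\mathcal C^1(\Delta).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{th:basic}]
(i) We have $U(y)=\int[1+\sum_iy_i'h(y_i)-K(y,y')]\,\dd\tau(y')$. On $\{|y|\leq\frac12\}\times\Delta$ the bracket is smooth. It vanishes to second order at $y=0$, and identically when $y'$ is a vertex. Its gradient in $y$ is therefore $O(|y|z(y'))$, and both bounds follow.

(ii) The bound on $G$ is Cauchy--Schwarz for the positive semi-definite kernel $K$. The bounds on $\beta$ and $Z$ follow from~\eqref{eq:L}. A $1$-Lipschitz function $\varphi$ differs by $O(z(y))$ from its affine interpolation $y_0\varphi(0)+\sum_iy_i\varphi(e_i)$. Since $\int y_i\,\dd\tau=\alpha-\beta$ and $\int y_0\,\dd\tau=m-G(0)+r\beta$, this gives the last bound.

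(iii) We have $G=G(0)+\alpha\sum_ih(y_i)-\int(K(\cdot,y')-1)\,\dd\tau(y')$ and $\int|y|\,\dd\tau=rM_1$. Both claims follow from~\eqref{eq:compact}, because $G(0)$ and $M_1$ are bounded when $L\leq A$.

(iv) We have $g_t-G=\int(K_d-K)\,\dd(\tau^*-\tau_t^++\tau_t^-)+\int(K-1)\,\dd\tau_t^-$. This is $O(\eta_t)$ in $\mathcal C^1(\Delta)$ by~\eqref{eq:KdK} and~\eqref{eq:compact}, and both potentials are bounded in $\mathcal C^1(\Delta)$. Now
\[
L_d=\int g_t\,\dd(\tau^*-\tau_t^++\tau_t^-),\qquad D_d=\int\big(2g_t^2+B(g_t,g_t)\big)\,\dd(\tau_t^++\tau_t^-).
\]
Replacing $g_t$ by $G$ costs $O(\eta_t)$. Replacing $\tau_t^-$ by $m_t\delta_\perp$ then costs $O(Y_t)$, since $G-G(0)$ and $B(G,G)$ are $O(|y|)$.
\end{proof}

We will also use the identities $B(\varphi,|y|)=4y_0\,y\cdot\nabla\varphi$ and $B(\varphi,y_i)=-4y_i(y-e_i)\cdot\nabla\varphi$. By Cauchy--Schwarz they imply that, in a fixed neighbourhood of any vertex $e$ of $\Delta$,
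\begin{equation}\label{eq:radialcost}
|(y-e)\cdot\nabla\varphi|\leq C\sqrt{z\,B(\varphi,\varphi)} .
\end{equation}

\section{Proof of the global convergence: Proposition~\ref{th:convergence}}\label{app:convergence}

The loss decreases to a limit $L_\infty$, and $\int_0^\infty D<\infty$. By Lemma~\ref{th:basic}, $M_1$ is bounded, and the $G_t$ and $\nabla G_t$ are bounded and equicontinuous. Suppose that $L_\infty>0$.

\paragraph{First step: times of small dissipation.}
Let $t_n\to\infty$ with $D(t_n)\to0$. We claim that along this sequence
\begin{equation}\label{eq:claim}
G(e_1)\to L_\infty/(r\alpha),\qquad\liminf\Theta\geq c,
\end{equation}
where $c>0$ does not depend on the sequence. By passing to sub-sequences, we may assume that $m$ has a limit in $[0,\infty]$. We start from $L=r\alpha G(e_1)-I$, where
\[
I=\int G\,\dd\tau-mG(0)=\int(G-G(0))\,\dd\tau+G(0)(|\tau|-m).
\]
By~\eqref{eq:G0}, $|\tau|-m$ is bounded. If $m$ is bounded, the first expression gives $|I|\leq C\sqrt D\to0$.

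If $m\to\infty$, then $G(0)\to0$ because $2mG(0)^2\leq D$, and we use the second expression. For small $\delta$, the set $\{|y|\geq\delta\}$ has mass at most $rM_1/\delta$, so its contribution tends to $0$. On $\{|y|<\delta\}$ we have $|G-G(0)-y\cdot\nabla G|\leq\omega(\delta)|y|$, where $\omega(\delta)\to0$ as $\delta\to0$. By~\eqref{eq:radialcost}, this set contributes at most $C\sqrt{ZD}+C\omega(\delta)$. So $I\to0$ in both cases, which is the first part of~\eqref{eq:claim}.

If $m$ does not tend to $0$, then $G(0)\to0$ and $\Theta\to L_\infty/(r\alpha)$. If $m\to0$, we use $|\tau|\geq rM_1$ in~\eqref{eq:G0}, and then~\eqref{eq:gap}, to get
\[
G(0)\leq r\beta+o(1)\leq r\Theta/h(1)+o(1).
\]
Thus $G(e_1)\leq(1+r/h(1))\Theta+o(1)$. This proves~\eqref{eq:claim}.

\paragraph{Second step: all large times.}
Since $G$ is bounded, \eqref{eq:claim} implies that $G_t(e_1)\geq c-CD(t)$ for all large $t$. Next, $\Theta=\alpha h(1)-\int h(y_1)\,\dd\tau$ gives $|\dot\Theta|\leq C\sqrt{M_1D}$. So the oscillation of $\Theta$ on $[t,t+1]$ tends to $0$, and so does the infimum of $D$ on this interval. By~\eqref{eq:claim}, $\Theta(t)\geq c$ for all large $t$.

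\paragraph{Third step: growth near $e_1$.}
The sequence $\alpha-M_j$ is non-decreasing, and its mean for weights proportional to $c_j$ is $\Theta/h(1)$. By Chebyshev's association inequality, its means for weights proportional to $jc_j$ and to $jc_j\mathbf 1_{j\geq2}$ are at least as large. The term $P$ vanishes on the axes and is non-decreasing in each $y_l$. For $l\geq2$ and $t$ large, we deduce
\[
\partial_1G(e_1)=\sum_{j\geq1}jc_j(\alpha-M_j)\geq c,\qquad(\partial_1-\partial_l)G(e_1)\geq\sum_{j\geq2}jc_j(\alpha-M_j)\geq c .
\]
By equicontinuity there is $\delta>0$ such that, for all large $t$, on $\{y_1\geq1-\delta\}$ we have $G_t\geq c-CD(t)$ and
\[
\dot y_1=4y_1\Big(y_0\,\partial_1G+\sum_{l\geq2}y_l(\partial_1-\partial_l)G\Big)\geq c(1-y_1) .
\]
This set has positive mass at all times, since $e_1$ is fixed by the flow and lies in the support of $\tau_0$. From some time on it retains its particles, and their weights tend to infinity. This contradicts the boundedness of $M_1$. \qed

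\section{Proof of the {\L}ojasiewicz inequality: Proposition~\ref{th:loja}}\label{app:loja}

Let $J$ be a random integer with $\mathbb P(J=j)=c_j/h(1)$, so that $\E J<\infty$. Split the potential as $G=\ell-\cN$, where $\ell(y)=G(0)+\Theta\sum_ih(y_i)/h(1)$ agrees with $G$ at the vertices. By~\eqref{eq:G},
\begin{gather*}
\cN(y)=\sum_iN(y_i)+\int P(y,y')\,\dd\tau(y'),\\
N(x)=h(1)\Cov(q_J,1-x^J)=\frac1{h(1)}\sum_{i<j}c_ic_j(q_j-q_i)(x^i-x^j).
\end{gather*}
Thus $\cN\geq0$. Put $\Lambda=\int\cN\,\dd\tau=rh(1)\operatorname{Var}(q_J)+\iint P\,\dd\tau\,\dd\tau$. From~\eqref{eq:L}, and from $q_1=0$ and $q_2=Z$, we get
\begin{equation}\label{eq:split}
L=G(0)^2+r\Theta^2/h(1)+\Lambda,\qquad\Lambda\geq cZ^2 .
\end{equation}

\begin{lemma}[Growth away from the vertices]\label{th:radial}
There are $c>0$ and a neighbourhood of each vertex $e$, both independent of the state, on which $(y-e)\cdot\nabla\cN\geq c\,\cN$.
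\end{lemma}

\begin{proof}
We prove the inequality for each term of $\cN$.

\emph{Terms in the small coordinates.}
For $x\leq\frac13$ and $i<j$, we have $x\frac{\dd}{\dd x}\log(x^i-x^j)\geq1-\frac x{1-x}\geq\frac12$. Hence $xN'(x)\geq N(x)/2$. Also $y\cdot\nabla_yP\geq2P$. This settles $e=0$. For $e=e_1$ the operator is $-(1-y_1)\partial_1+\sum_{l\geq2}y_l\partial_l$. The same bounds then settle the terms $N(y_l)$ with $l\geq2$, and the monomials of $P$ that do not contain $y_1$.

\emph{The term $N(y_1)$.}
Let $x$ be close to $1$ and put $A(x)=\E[q_JJx^J]$. We have $-xN'(x)=h(1)\Cov(q_J,Jx^J)$. Write
\[
q_J=\sum_{l\geq1}(q_{l+1}-q_l)\mathbf 1_{J>l}.
\]
The increments lie in $[0,Z]$, and the first equals $Z$. As $x\to1$, each $\Cov(\mathbf 1_{J>l},Jx^J)$ tends to $\Cov(\mathbf 1_{J>l},J)>0$. Each is also at least $-\mathbb P(J>l)\E J$, which is summable in $l$. By dominated convergence the sum of their negative parts tends to $0$. Hence $\Cov(q_J,Jx^J)\geq cZ$ for $x$ near $1$. On the other hand, $A(x)-\Cov(q_J,Jx^J)\leq Z(\E J)^2$. Together these give $A(x)\leq-CN'(x)$.

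Let $n=\lceil1/(1-x)\rceil$. For $j\leq n$ we have $1-x^j\leq C(1-x)jx^j$. For $j>n$, concavity gives $q_j\leq q_n(j-1)/(n-1)$. Since $c_j\asymp j^{-2-k/2}$,
\[
\sum_{j>n}c_jq_j\leq Cnc_nq_n\leq C(1-x)\sum_{n\leq j\leq2n}c_jq_j\,jx^j .
\]
Therefore $N(x)\leq h(1)\E[q_J(1-x^J)]\leq C(1-x)A(x)\leq-C(1-x)N'(x)$.

\emph{The monomials of $P$ containing $y_1$} (absent if $r=1$).
Their sum is $\E\,Q(a,b)$, where $a=\sqrt{y_1y_1'}\,|\zeta_1|$, $b=|\sum_{l\geq2}\sqrt{y_ly_l'}\,\zeta_l|$ and
\[
Q(a,b)=\tfrac12\big(\kappa(a+b)+\kappa(a-b)\big)-\kappa(a)-\kappa(b)+1 .
\]
We have $a+b\leq1$, and $Q/(a^2b^2)$ is a power series in $a^2,b^2$ with positive coefficients. With $\varrho=(1-y_1)/y_1$, it suffices to prove that
\begin{equation}\label{eq:Q}
bQ_b-\varrho\,aQ_a\geq cQ .
\end{equation}

Consider first $a\to1$, uniformly in $0<b\leq1-a$. Omitting the term $1-\kappa(b)$, the three quantities $Q$, $bQ_b$ and $Q_a$ equal
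\[
\frac12\int_{-b}^b(b-|s|)\kappa''(a+s)\,\dd s,\qquad\frac b2\int_{-b}^b\kappa''(a+s)\,\dd s,\qquad\frac12\int_{-b}^b(b-|s|)\kappa'''(a+s)\,\dd s .
\]
The omitted term contributes $O(b^2)$ to the first two, which is negligible because $\kappa''\to\infty$. As $s\to1$ we have $\kappa''(s)\sim(2-2s)^{-1/2}$ and $\kappa'''(s)\sim(2-2s)^{-3/2}$. The three quantities are thus equivalent to the corresponding ones for
\[
Q^0=\tfrac{2\sqrt2}3(1-a)^{3/2}\chi\Big(\frac b{1-a}\Big),\qquad\chi(x)=\tfrac12\big((1+x)^{3/2}+(1-x)^{3/2}\big)-1 .
\]
Homogeneity gives $(1-a)Q^0_a=bQ_b^0-\frac32Q^0$. The Taylor coefficients of $\chi$ are non-negative, so $x\chi'/\chi$ is increasing and
\[
\frac{bQ^0_b}{Q^0}\leq\frac{\chi'(1)}{\chi(1)}=\frac{3\sqrt2}{4(\sqrt2-1)}<2.6 .
\]
Finally, $a^2\leq y_1$ gives $\varrho a\leq(2+o(1))(1-a)$. Hence
\[
bQ_b-\varrho\,aQ_a\geq3Q^0-bQ_b^0-o(Q^0)\geq(0.4-o(1))Q^0 .
\]
This proves~\eqref{eq:Q} for $a\geq1-\delta'$, for some $\delta'>0$.

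Now let $a\leq1-\delta'$. If $y_1$ is close enough to $1$, then $b\leq\sqrt{1-y_1}\leq\delta'/2$. On this compact range the series $Q/(a^2b^2)$ is smooth and positive, so $aQ_a\leq CQ$. Since $bQ_b\geq2Q$, \eqref{eq:Q} holds as soon as $\varrho\leq1/C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{th:loja}]
Put $E=|G(0)|+|G(e_1)|$, so that $\|\ell\|_{\mathcal C^1}\leq CE$. Near the vertices, Lemma~\ref{th:radial} and~\eqref{eq:radialcost} give $\cN\leq C\sqrt{zB(G,G)}+CzE$. The rest of $\Delta$ has mass at most $CZ$, and there $\cN\leq|G|+CE$. Integrating, we get $\Lambda\leq C\sqrt{ZD}+CZE$. Since $Z\leq C\sqrt\Lambda$, Young's inequality yields
\begin{equation}\label{eq:Lambda}
\Lambda\leq CD^{2/3}+CE^2 .
\end{equation}
To bound $E$, we use $G(0)^2\leq D/(2m_*)$ and
\[
M_1G(e_1)=\int y_1G\,\dd\tau+\int y_1(\ell(e_1)-\ell)\,\dd\tau+\int y_1\cN\,\dd\tau=O(\sqrt D+ZE+\Lambda).
\]
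For $\varepsilon$ small, $M_1\geq\alpha/2$ and $Z$ is small, so $E\leq C(\sqrt D+\Lambda)$. We insert this in~\eqref{eq:Lambda} and absorb the term $\Lambda^2$, using $\Lambda\leq\varepsilon$. By~\eqref{eq:split}, $L\leq C(E^2+\Lambda)\leq C(D+D^{2/3})$. As we may take $\varepsilon\leq1$, this gives $L^{3/2}\leq C_0D$.
\end{proof}

\section{Proof of Theorem~\ref{th:finite}}\label{app:finite}

We use the notations $m_t,Y_t,\eta_t$ of Lemma~\ref{th:basic}(iv). The quantities $M_1,G,L$ refer to the state $(\tau_t^+,m_t)$. Particles start with weight $1$. The initial vector $d\cdot y(0)$ has moments of every order bounded in $d$, and it converges in law to $r$ independent $\chi^2_k$ variables.

\paragraph{First step: the plateau.}
Put
\[
\vartheta(t)=e^{\lambda t}/d,\qquad p(t)=\exp\Big(2\int_0^tg_s(0)\,\dd s\Big),\qquad p_*=r\alpha+\sqrt{r^2\alpha^2+1}.
\]
Let $T'=T_d-t_0$, where $t_0$ is a large constant. Consider the largest initial sub-interval of $[0,T']$ on which
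\begin{equation}\label{eq:boot}
\tfrac12\leq p\leq p_*+1,\qquad|\tau_t^+|+m_t\leq p_*+3,\qquad\int_0^t(M_1+\eta)\leq1 .
\end{equation}
Until $t_0$ is chosen below, constants do not depend on it. By Lemma~\ref{th:basic}(iii)--(iv),
\begin{equation}\label{eq:earlygrad}
\partial_ig_t(y)=\alpha h'(y_i)+O(M_1+\eta).
\end{equation}
Since $h'(x)=c_1+O(x)$, a particle of sign $\pm$ satisfies
\[
\frac{\dd}{\dd t}\log y_i=\pm\lambda+O(|y|+M_1+\eta),\qquad\frac{\dd}{\dd t}\log(wp^{\mp1})=O(|y|).
\]

For a positive particle put $a(t)=|y(0)|e^{\lambda t}$. By a continuity argument there is $\delta_0>0$ such that $y_i(t)\asymp y_i(0)e^{\lambda t}$ as long as $a(t)\leq\delta_0$. Consequently, on the whole interval,
\begin{equation}\label{eq:positive}
|y|\leq C\min(1,a),\qquad|\log(w/p)|\leq C\log(1+a).
\end{equation}
Averaging over $y(0)$ gives $|\tau_t^+|=\frac p2(1+O(\vartheta))$ and $M_1\leq C\vartheta$.

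If $\delta_0$ is small, a negative particle with $|y(0)|\leq\delta_0$ similarly satisfies $|y(t)|\leq C|y(0)|e^{-\lambda t}$ and $wp=1+O(|y(0)|)$. The other negative particles satisfy $wp\leq e^{Ct}\leq d^{C}$, and their initial mass decays faster than any power of $d$. Hence $m_t=\frac1{2p}(1+O(1/d))$ and $Y_t\leq C/d$.

Since $g_t(0)=r\alpha-|\tau_t^+|+m_t+O(\eta)$, we obtain
\[
\dot p=-(p-p_*)(p+1/p_*)+O(\vartheta+d^{-1/2}),\qquad p(0)=1 .
\]
Choose $t_0$ large, and then $d$ large. All the inequalities in~\eqref{eq:boot} are then strict, so they hold on $[0,T']$. By~\eqref{eq:earlygrad} we may also assume that $\partial_1g_t\geq\alpha c_1/2$ on this interval. The equation for $p$ gives $|p-p_*|\leq C(e^{-ct}+\vartheta+d^{-1/2})$, which proves (i) on $[0,T']$.

By~\eqref{eq:energy}, $g_t$ is bounded, so weights change by bounded factors over any bounded time. This extends (i) to $[0,T_d]$. Over a bounded window after $T'$, it also shows that $g_t$ is bounded in $\mathcal C^1(\Delta)$. Since
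\begin{equation}\label{eq:Ydot}
\dot Y=-\int\big(2|y|g_t+B(g_t,|y|)\big)\,\dd\tau_t^-,
\end{equation}
we still have $Y_t=O(1/d)$ on such a window.

\paragraph{Second step: mass near the vertices at time $T'$.}
Fix $\delta>0$. We show that $\tau_{T'}^+$ gives to both $\{|y|\leq\delta\}$ and $\{y_1\geq1-\delta\}$ a mass bounded below as $d\to\infty$. For the first set this follows from~\eqref{eq:positive}, applied to the particles with $d|y(0)|$ small.

For the second, take the particles with $R\leq d\,y_1(0)\leq2R$ and $d\,y_l(0)\leq\delta'$ for $l\geq2$. By~\eqref{eq: earlygrad}, $\frac{\dd}{\dd t}\log y_l\leq\lambda+C(y_l+M_1+\eta)$. So $y_l\leq C\delta'$ on $[0,T']$ if $\delta'$ is small. Taking $\delta'$ small compared with $\delta$, we get
\[
\dot y_1\geq4y_1\big((1-y_1)\alpha c_1/2-C\delta'\big)\geq\alpha c_1\delta\,y_1\qquad\text{whenever }y_1\leq1-\delta .
\]
At the time when $a(t)=\delta_0$ we have $y_1\geq c$, with $c$ independent of $R\geq1$. This time is at most $T_d-\lambda^{-1}\log(R/\delta_0)$. For a large fixed $R$, it follows that $y_1(T')\geq1-\delta$. These particles have an initial mass bounded below, and by~\eqref{eq:positive} their weights are bounded below as well.

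\paragraph{Third step: passing to the limit.}
Say that $d$ is \emph{$A$-good} if (ii) and (iii) hold with $C=A$ and $c=\gamma=1/A$. This property is preserved when $A$ increases. If the theorem failed, there would be $d_n\to\infty$ such that $d_n$ is not $n$-good. It is therefore enough to show that every sequence $d\to\infty$ has a sub-sequence which is eventually $A$-good for some $A$.

On bounded windows, the paths $t\mapsto\tau^\pm_{T'+t}$ have bounded mass and are uniformly Lipschitz for $\|\cdot\|_{\mathrm{BL}}$. Along a sub-sequence they converge locally uniformly, by Arzel\`a--Ascoli. By Appendix~\ref{app:kernel} the potentials then converge in $\mathcal C^2(\Sph^r)$, so the positions and weights of the particles converge too. As $Y=O(1/d)$, the negative part of the limit is a multiple of $\delta_\perp$. The limit is thus a solution of the limiting model.

Its initial negative mass is positive by the first step. The initial support of its positive part contains the vertices, by the second step and permutation invariance. By Theorem~\ref{th:limit}, its loss tends to $0$ and its negative mass tends to some $m_\infty>0$.

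Take $\varepsilon$ and $C_0$ from Proposition~\ref{th:loja} with $m_*=m_\infty/2$, and let $R$ be a large constant. There is a fixed $T\geq t_0$ such that, at time $t_1=T'+T$ and for large $d$ in the sub-sequence,
\[
L_d(t_1)\leq C_0^2R^{-2},\qquad|m_{t_1}-m_\infty|\leq m_\infty/10,\qquad Y_{t_1}=O(1/d).
\]

\paragraph{Fourth step: polynomial times.}
Let $0<\gamma\leq1/7$. Consider the largest initial sub-interval of $[t_1,d^\gamma]$ on which
\begin{equation}\label{eq:boot2}
m_\infty/2\leq m_t\leq2m_\infty,\qquad Y_t\leq d^{-1/2}.
\end{equation}
The kernel $\kappa(u^\top u')-1$ is positive semi-definite, so $(r\alpha-|\tau_t^+|+m_t)^2\leq L_d$. The total mass is thus bounded on this interval, and Lemma~\ref{th:basic}(iv) applies. For $R$ and $d$ large we have $L\leq\varepsilon$, and Proposition~\ref{th:loja} yields
\[
L_d^{3/2}\leq C_0D_d+Cd^{-1/2}.
\]
The function $\bar L(t)=4C_0^2(R+t-t_1)^{-2}$ solves $\bar L'=-\bar L^{3/2}/C_0$. For large $d$ it satisfies $\bar L^{3/2}>2Cd^{-1/2}$ up to time $d^{1/7}$. Hence $\dot L_d<\bar L'$ whenever $L_d=\bar L$, and so $L_d\leq\bar L$. Since $|\frac{\dd}{\dd t}\sqrt m|\leq\sqrt{D_d}$, the estimate~\eqref{eq:length} holds again. For $R$ large, the bounds on $m_t$ in~\eqref{eq:boot2} are therefore strict.

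It remains to control $Y$. On $\{|y|\leq\frac12\}$, Lemma~\ref{th:basic} gives
\[
\|\nabla g_t\|\leq C(\sqrt L+\eta)\leq C(\sqrt{L_d}+d^{-1/4})\leq C\sqrt{\bar L}.
\]
On $\{|y|>\frac12\}$, \eqref{eq:energy} gives $|B(g_t,|y|)|\leq C\sqrt{L_d}$. By~\eqref{eq:Ydot}, $\dot Y\leq C\sqrt{\bar L}\,Y$. Thus $Y_t\leq Cd^{-1}(1+t)^{C_1}$, with $C_1$ independent of $\gamma$. If $\gamma<1/(2C_1)$, the bound on $Y_t$ in~\eqref{eq:boot2} is also strict for large $d$. So~\eqref{eq:boot2} holds up to time $d^\gamma$.

Set $\bar m_d=m_{d^\gamma}$. On $[t_1,d^\gamma]$ we have $L_d\leq\bar L$ and, by Lemma~\ref{th:basic}(ii) and~\eqref{eq:length},
\begin{gather*}
\|\tau_t^+-\tau^*-m_t\delta_\perp\|_{\mathrm{BL}}\leq C\sqrt{\bar L},\qquad\|\tau_t^--m_t\delta_\perp\|_{\mathrm{BL}}\leq d^{-1/2},\\
|m_t-\bar m_d|\leq C(R+t-t_1)^{-1/2}.
\end{gather*}
On $[0,t_1]$ the masses are bounded above and below by the first step, and $t_1-T_d$ is a constant. Thus (ii) and (iii) hold with fixed constants for all large $d$ in the sub-sequence, as required. \qed

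\end{document}
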